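# Exact Filtration for Composite Null Hypotheses with Many Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of mediators transmits no effect from an exposure to an outcome when two vectors of regression coefficients are orthogonal. Tests of this composite hypothesis are very conservative when both vectors vanish, which is the usual case in genome-wide studies. Two-stage procedures filter out such hypotheses before correcting for multiplicity, but using the data twice can destroy error control. We prove that the rejection probability of the likelihood-ratio test is at most its nominal level times the probability of passing a suitable filter. This holds at every null point, for any number of mediators and any covariance matrices of the two independent normal estimators. For independent hypotheses, it gives a tuning-free two-stage procedure that controls the familywise error rate (FWER) in finite samples, improves on Bonferroni's procedure, and attains the minimax separation boundary. In the homoscedastic model we prove more: the test remains valid given the value of the filter statistic if and only if there are at least two mediators.

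## 1. Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome passes through intermediate variables. In genome-wide studies the question is asked thousands of times, and its natural unit is often a group of variables. For instance, one may test, gene by gene, whether the methylation sites of a gene jointly carry the effect of an exposure (Huang, 2019).

With $d$ mediators in a group, the indirect effect is $\gamma^{\mathsf T}\beta$. Here $\gamma$ holds the effects of the exposure on the mediators, and $\beta$ holds their effects on the outcome. A test of $\gamma^{\mathsf T}\beta=0$ must keep its level over the whole null, and standard tests are then far too conservative at $\gamma=\beta=0$. Most hypotheses in a large study lie at or near this point (Barfield et al., 2017).

Leibovici and Goldberg (2021) studied a two-stage remedy. A *filtration test* removes hypotheses that look like $\gamma=\beta=0$, and a *base test* is applied to the $F$ survivors. They stressed that null points form a continuum, so a guarantee must also cover points that cannot be told apart from the origin. Their explicit guarantee multiplies the level $\alpha/F$ by the probability $\pi_0$ of passing the filter at the origin. With $m$ hypotheses, $\mathrm E F\ge m\pi_0$, so this correction essentially restores the Bonferroni level $\alpha/m$. Their simulations omit it, and they leave better bounds and the optimal choice of tests for future research.

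Much is known when $d=1$. Djordjilović et al. (2020) showed that screening on the smaller of the two $p$-values can inflate the FWER. The adaptive thresholds of Bogomolov and Heller (2018) and Wang et al. (2022) avoid this. Recent developments include Tran (2026), Xu and Chan (2026) and Liu and Lin (2026). In all these works the null is a union of simpler hypotheses, so one of the observed $p$-values is a null $p$-value.

This structure disappears when $d\ge2$. Effects along different paths can cancel, the null is a curved cone, and every individual coefficient may be nonzero. Asymptotic tests for one such hypothesis were given by Hao and Song (2023) and He et al. (2024). For many such hypotheses, we know of no earlier procedure that uses the full sample in both stages, controls the FWER at all parameter points, and keeps the gain from filtration.

In this work we construct one. The main result, Theorem 3.1, is the inequality

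$$P_\theta(T>z)\le P(\chi^2_1>z^2)\,P_\theta(S>z),\qquad z\ge 0,$$

at every null point $\theta$. Here $T^2$ is the likelihood-ratio statistic for no mediation, and $S^2$ is the likelihood-ratio statistic for the origin *within the null*. The last factor is unknown, but the fraction of hypotheses that pass the filter estimates its average. This is enough for finite-sample FWER control. In sparse problems the resulting procedure needs half the sample size that Bonferroni's procedure needs, and no valid procedure needs less in the worst case.

Section 2 sets up the problem. Section 3 gives the inequality and the two-stage procedure. Section 4 treats the homoscedastic model, where arbitrary filtration thresholds are allowed, and Section 5 establishes optimality. The longer proofs appear in the Appendix.

## 2. Testing for Mediation by a Group

### 2.1 Model and Assumptions

Consider an exposure $A$, mediators $M\in\mathbb R^d$, an outcome $Y$ and covariates $X$, with

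$$
\begin{aligned}
M&=\gamma_0+\Gamma_XX+\gamma A+\varepsilon^M,\\
Y&=\beta_0+\beta_X^{\mathsf T}X+\beta_AA+\beta^{\mathsf T}M+\varepsilon^Y .
\end{aligned}\tag{2.1}
$$

Under the usual no-confounding assumptions, the natural indirect effect per unit of exposure is $\gamma^{\mathsf T}\beta$ (VanderWeele and Vansteelandt, 2014). Write $\theta=(\gamma,\beta)$ and

$$\Theta_0=\{\theta\in\mathbb R^{2d}:\gamma^{\mathsf T}\beta=0\}.$$

Following Leibovici and Goldberg, we call $\theta=0$ Case (00) and work with normal estimators.

**Assumption 2.1.** We observe $\bar\theta=(\bar\gamma,\bar\beta)$, where $\bar\gamma\sim N(\gamma,\Sigma_\gamma)$ and $\bar\beta\sim N(\beta,\Sigma_\beta)$ are independent. The matrices $\Sigma_\gamma,\Sigma_\beta$ are known and positive definite.

With independent normal errors in (2.1), the least-squares estimators have exactly such a law given $A$, $X$ and the residuals of the first regression. Corollary 3.4 allows the covariance matrices to be estimated.

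We equip $\mathbb R^{2d}$ with the norm $\|\theta\|^2=\gamma^{\mathsf T}\Sigma_\gamma^{-1}\gamma+\beta^{\mathsf T}\Sigma_\beta^{-1}\beta$ and its inner product. The Euclidean norm is $|\cdot|$, and $p(z)=2\Phi(-z)$ for $z\ge0$. The level $\alpha\in(0,1)$ is fixed.

### 2.2 Two Likelihood-Ratio Statistics

For $x\in\mathbb R^{2d}$, define

$$T(x)=\min_{\theta\in\Theta_0}\|x-\theta\|,\qquad S(x)=\max_{e\in\Theta_0,\ \|e\|=1}\langle x,e\rangle .$$

Both functions are 1-Lipschitz. We write $T=T(\bar\theta)$ for the base statistic and $S=S(\bar\theta)$ for the filter statistic. They satisfy

$$S(x)^2+T(x)^2=\|x\|^2,\qquad T(x)\le S(x). \tag{2.2}$$

The identity holds because $\Theta_0$ is a union of lines through the origin. For the inequality, set the shorter of the two blocks of $x$ to zero. This gives a null point, so $T(x)^2\le\|x\|^2/2$.

When $d=1$, $T$ and $S$ are the smaller and the larger absolute $z$-score. The base test is then the joint significance test, and in Case (00) it rejects with probability $p(z)^2$ instead of $p(z)$.

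Leibovici and Goldberg derived the filter $\|\bar\theta\|$ by testing Case (00) against the whole parameter space. By (2.2), this statistic contains the base statistic, which can have serious consequences.

**Example 2.2.** Take $m$ independent hypotheses in Case (00), with a common dimension and common covariance matrices. Keep those with $\|\bar\theta_i\|>c_m$, where $mP(\chi^2_{2d}>c_m^2)=k$ is fixed. Reject a survivor if $p(T_i)\le\alpha/F$.

As $m\to\infty$, $F$ converges in law to a Poisson variable with mean $k$. The direction of a survivor is uniform, so it lies outside $\Theta_0$ almost surely. Since $T$ is homogeneous and $c_m\to\infty$, its $p$-value tends to zero in probability. The FWER therefore tends to $1-e^{-k}$, whatever the value of $\alpha$.

## 3. Filtration

### 3.1 The Filtration Inequality

If $\Theta_0$ were a hyperplane, then $T^2$ and $S^2$ would be independent under the null, with laws $\chi^2_1$ and noncentral $\chi^2_{2d-1}(\|\theta\|^2)$. The following theorem compares the mediation null with this flat one.

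**Theorem 3.1.** *Let Assumption 2.1 hold, with any $d\ge1$. Let $\theta\in\Theta_0$ and $W\sim\chi^2_{2d-1}(\|\theta\|^2)$. Then, for every $z\ge0$,*

$$P_\theta(T>z)\ \le\ p(z)\,P(W>z^2)\ \le\ p(z)\,P_\theta(S>z). \tag{3.1}$$

*The first inequality is an equality when $d=1$.*

Thus $T$ is stochastically smaller than the *minimum* of the two independent flat statistics, while $S$ is stochastically larger than its flat counterpart. Since $T\le S$, it follows that

$$P_\theta(T>z\mid S>c)\le p(z)\qquad\text{for all } 0\le c\le z .$$

The base test keeps its level after filtration, with no correction for the filtration probability.

The proof conditions on all but two coordinates, chosen so that the remaining two are centered at a random null point. It then uses the following geometric fact.

**Lemma 3.2.** *Let $q$ be a real harmonic polynomial on $\mathbb R^2=\mathbb C$ of degree at most two, with $q(0)=0$. Let $\Delta(w)$ be the distance from $w$ to $\{q=0\}$. For $0<z<\rho$, the set $\{\varphi\in[0,2\pi):\Delta(\rho e^{i\varphi})>z\}$ has measure at most $4\arccos(z/\rho)$, which is its measure when $q$ is nonzero and linear.*

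The closest earlier result is due to Bei and Navjeevan (2026). Improving on the curvature bounds of Andrews and Mikusheva (2016), they showed that the $\chi^2_1$ critical value is valid for a product of two scalar parameters. We need the comparison on each circle separately, because we must also bound $S$ from below. Decompositions of a normal law into lower-dimensional normal laws centered on a variety were used by Klartag (2018) for complex-analytic sets.

### 3.2 Controlling the FWER

Consider $m$ hypotheses $H_i:\gamma_i^{\mathsf T}\beta_i=0$, each satisfying Assumption 2.1 with its own dimension $d_i$ and its own covariance matrices. As in Leibovici and Goldberg (2021), we assume from now on that $\bar\theta_1,\dots,\bar\theta_m$ are independent. Let $V$ be the number of true hypotheses rejected, and put $F(z)=\#\{i:S_i>z\}$.

> **Algorithm 1.**
> 1. Compute $\hat z=\min\{z\ge0:\ p(z)F(z)\le\alpha\}$.
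> 2. *Filtration.* Retain every $H_i$ with $S_i\le\hat z$.
> 3. *Base test.* Reject every remaining $H_i$ with $T_i>\hat z$.

The minimum exists because $p(z)F(z)$ is nonincreasing, right-continuous and eventually zero. When all $d_i=1$, this is the AdaFilter–Bonferroni procedure of Wang et al. (2022). The leave-one-out argument below follows theirs, and Theorem 3.1 makes it available for groups.

**Theorem 3.3.** *For every $m$ and all $\theta_1,\dots,\theta_m$, Algorithm 1 satisfies $P(V\ge1)\le \mathrm E V\le\alpha$. It rejects every $H_i$ with $p(T_i)<\alpha/m$.*

*Proof.* Let $z_i$ be the smallest $z\ge0$ with $p(z)(1+\#\{j\ne i:S_j>z\})\le\alpha$. Then $z_i$ is independent of $\bar\theta_i$, and $z_i\ge\hat z$. If $S_i>\hat z$, then $\hat z$ satisfies the inequality that defines $z_i$, so $z_i=\hat z$. Hence the events $\{S_i>\hat z\}$ and $\{S_i>z_i\}$ coincide, and $z_i=\hat z$ on them.

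For a true $H_i$, apply Theorem 3.1 given the other estimators:

$$P(H_i\text{ rejected})\le P(T_i>z_i)\le \mathrm E\big[p(z_i)\mathbf 1_{[S_i>z_i]}\big]=\mathrm E\big[p(\hat z)\mathbf 1_{[S_i>\hat z]}\big].$$

Summing gives $\mathrm EV\le\mathrm E[p(\hat z)F(\hat z)]\le\alpha$. The last claim follows from $F\le m$. ∎

The same proof works for any filter statistic that is computed from $\bar\theta_i$ and is at least $S_i$. In particular, the filter $\|\bar\theta\|$ becomes valid once its threshold is tied to that of the base test, although it is never more powerful than $S$.

**Corollary 3.4.** *Let $\|\cdot\|_{i,\mathrm{est}}$ and $\hat T_i$ be computed from estimated covariance matrices, and let $K\ge1$. Suppose that, with probability at least $1-\alpha'$,*

$$K^{-1}\|x\|_i^2\le\|x\|^2_{i,\mathrm{est}}\le K\|x\|_i^2\qquad\text{for all } i \text{ and } x .$$

*Run Algorithm 1 with $T_i'=\hat T_i/\sqrt K$ and $S_i'=(K\|\bar\theta_i\|_{i,\mathrm{est}}^2-\hat T_i^2/K)^{1/2}$. Its FWER is at most $\alpha+\alpha'$.*

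*Proof.* On the stated event, $T_i'\le T_i$ and, by (2.2), $S_i'\ge S_i$. The threshold can therefore only increase, and every rejection is also made by the procedure that uses the true matrices. ∎

In model (2.1) with normal errors, a suitable $K$ is given by Wishart and chi-square quantiles.

## 4. Case Study: The Homoscedastic Model

When the errors in (2.1) are homoscedastic, the asymptotic covariance of $\bar\gamma$ is proportional to $\operatorname{var}(\varepsilon^M)$, and that of $\bar\beta$ is proportional to its inverse. We therefore call Assumption 2.1 *homoscedastic* if $\Sigma_\gamma\Sigma_\beta$ is a multiple of the identity.

Put $G=\Sigma_\gamma^{-1/2}\bar\gamma$ and $B=\Sigma_\beta^{-1/2}\bar\beta$. In the orthonormal coordinates $(G+B)/\sqrt2$ and $(G-B)/\sqrt2$, the null says that two mean vectors have equal length. With $R_\pm=|G\pm B|/\sqrt2$, it follows that

$$S=\frac{R_++R_-}{\sqrt2},\qquad T=\frac{|R_+-R_-|}{\sqrt2}. \tag{4.1}$$

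Here the two thresholds need not be tied together. Let $\kappa=0$ if $d=2$, and $\kappa=(d-1)/2$ if $d\ge3$. Define

$$p^*(s,t)=\frac{\int_t^s(s^2-u^2)^\kappa e^{-u^2/2}\,du}{\int_0^s(s^2-u^2)^\kappa e^{-u^2/2}\,du}.$$

**Theorem 4.1.** *In the homoscedastic model, the following hold.*

*i. If $d\ge2$, then for every $\theta\in\Theta_0$ and $0<t<s$,*

$$P_\theta(T>t\mid S=s)\le p^*(s,t)<p(t).$$

*ii. If $d\ge3$, the bound is sharp: $\sup_{\theta\in\Theta_0}P_\theta(T>t\mid S=s)=p^*(s,t)$.*

*iii. If $d=1$, then for every nonzero $\theta\in\Theta_0$ there are $s,t$ with $P_\theta(T>t\mid S=s)>p(t)$.*

So, in this model, the inflation found by Djordjilović et al. (2020) is peculiar to a single mediator. Part i also improves a single test. At every level, rejecting when $p^*(S,T)\le\alpha$ is valid and strictly more powerful than rejecting when $p(T)\le\alpha$. Guggenberger et al. (2019) proposed conditional critical values of a similar form for instrumental variables, using a large-nuisance-parameter approximation.

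**Corollary 4.2.** *Suppose that all hypotheses are homoscedastic with $d_i\ge2$. Let $w_1,\dots,w_m\ge0$ be any measurable functions of $(S_1,\dots,S_m)$ with $\sum_iw_i\le1$. Rejecting $H_i$ when $p^*(S_i,T_i)\le\alpha w_i$ gives $\mathrm EV\le\alpha$.*

*Proof.* Given $(S_1,\dots,S_m)$, a true $H_i$ is rejected with probability at most $\alpha w_i$. ∎

The choice $w_i=\mathbf 1_{[S_i>c]}/\max\{F(c),1\}$ is the uncorrected two-stage procedure. The threshold $c$ may be chosen after looking at all the $S_i$. Since the $p$-values are also conditionally independent, the second stage may instead be the Holm or the Benjamini–Hochberg procedure. Thus $S$ offers the freedom of an independent filter in the sense of Bourgon et al. (2010), although it is not independent of $T$.

One can also avoid choosing a threshold by using the rank weights

$$w_i=\frac1{h_m\,\#\{j:S_j\ge S_i\}},\qquad h_m=\sum_{j=1}^m\frac1j . \tag{4.2}$$

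## 5. Local Asymptotic Analysis of Power

Let $m\to\infty$. Dimensions and covariance matrices may vary with $i$ and $m$, subject to $\max_id_i=o(\log m)$. Fix integers $1\le s_m\le m$ with $\log s_m/\log m\to a\in[0,1]$. Let $\mathcal P_m$ be the set of configurations $(\theta_1,\dots,\theta_m)$ with at most $s_m$ points outside Case (00). These points may be null or non-null, and may approach the origin at any rate.

The relevant alternatives lie at distance of order $\sqrt{\log m}$ from the null. For a given procedure and $r>0$, let $\Pi_m(r)$ be the infimum of $P(H_i\text{ rejected})$ over all configurations in $\mathcal P_m$ and all $i$ with $T(\theta_i)^2\ge r\log m$.

**Theorem 5.1.** *Let $r^*=\max\{1,2a\}$.*

*i. If $r>r^*$, then Algorithm 1 has $\Pi_m(r)\to1$.*

*ii. If $r<r^*$, then every procedure with FWER at most $\alpha$ on $\mathcal P_m$ has $\limsup\Pi_m(r)\le\alpha$, even if it knows $s_m$.*

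*iii. If $r<2$, then the Bonferroni rule $p(T_i)\le\alpha/m$ has $\Pi_m(r)\to0$.*

Squared distances are proportional to the sample size. Filtration therefore multiplies the required sample size by $\max\{1/2,a\}$, without knowledge of $a$, and no valid procedure achieves a smaller factor.

Theorem 5.1 concerns the hardest alternative at a given distance from the null. In the homoscedastic model, the rank weights attain the boundary at each alternative separately.

**Theorem 5.2.** *Suppose that, for each $m$, all hypotheses share a dimension $d\ge2$ and the same homoscedastic covariance matrices. Let $\theta^{(m)}\notin\Theta_0$ satisfy*

$$\|\theta^{(m)}\|^2/\log m\to\ell<\infty,\qquad T(\theta^{(m)})^2/\log m\to r .$$

*Consider the infimum of $P(H_i\text{ rejected})$ over configurations in $\mathcal P_m$ and indices $i$ with $\theta_i=\theta^{(m)}$.*

*i. If $\ell>2$ and $r>2a$, it tends to $1$ for the procedure of Corollary 4.2 with weights (4.2).*

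*ii. If $\ell<2$ or $r<2a$, its upper limit is at most $\alpha$ for every procedure with FWER at most $\alpha$ on $\mathcal P_m$.*

The boundary $\ell=2$ applies even to an oracle who knows that every true null is in Case (00). The only additional cost of the composite null is the condition $r>2a$. This is a Bonferroni correction for $s_m$ hypotheses instead of $m$.

## 6. Concluding Remarks

We showed that the conservativeness of the likelihood-ratio test for mediation can be measured by an observable filter, and recovered as power, for any number of mediators. The appropriate filter tests Case (00) against the rest of the null. The resulting procedures control the FWER over the whole continuum of null points and attain the optimal first-order boundaries.

The error bounds rely on normal estimators and on independence between hypotheses. They place no restriction on $d$, but the power results require $d=o(\log m)$. For general covariance matrices we proved validity only when the filter threshold does not exceed the base threshold. It remains open which other covariance matrices permit full conditioning on $S$.

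## Appendix: Proofs

**Proof of Lemma 3.2.** By scaling, take $\rho=1$. Write $z=\cos\delta$ with $0<\delta<\pi/2$, and put $\omega=\pi/2-\delta$. Let $D_\varphi$ be the closed disc with center $e^{i\varphi}$ and radius $z$. It does not contain $0$, and the tangents from $0$ touch it at the points $\sin\delta\,e^{i(\varphi\pm\omega)}$. Define

$$N_\pm=\{\varphi\in\mathbb R/2\pi\mathbb Z:\ \pm q>0\text{ on }D_\varphi\}.$$

Writing $|N|$ for the measure of $N$, we must show that $|N_+|+|N_-|\le4\delta$. We use the following elementary fact. If $N\neq\emptyset$ and its open $\omega$-neighborhood $N^\omega$ is not the whole circle, then $|N^\omega|\ge|N|+2\omega$.

Suppose first that both sets are nonempty. Discs on which $q$ has opposite signs are disjoint. Their centers are thus more than $2z=2\sin\omega$ apart, so their angles differ by more than $2\omega$. Hence $N_+^\omega$ and $N_-^\omega$ are disjoint, and $|N_+|+|N_-|\le2\pi-4\omega=4\delta$.

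Replacing $q$ by $-q$ if necessary, it remains to show that $|N_+|\le4\delta$ when $N_+\ne\emptyset$.

*Case 1: $\delta\ge\pi/6$.* The disc $D_\varphi$ contains the arc $\{\sin\delta\,e^{i\psi}:|\psi-\varphi|\le\omega\}$. So $\psi\mapsto q(\sin\delta\,e^{i\psi})$ is positive on $N_+^\omega$. This trigonometric polynomial has only the frequencies $1$ and $2$, so its values at any three equally spaced angles sum to zero. It is therefore positive on a set of measure at most $4\pi/3$, and

$$|N_+|\le 4\pi/3-2\omega=\pi/3+2\delta\le4\delta .$$

*Case 2: $\delta<\pi/6$.* We show that any two points of $N_+$ are at angular distance less than $4\delta$. Since $4\delta<2\pi/3$, this places $N_+$ in an arc of length $4\delta$.

Suppose not. After a rotation, which preserves the assumptions on $q$, we have $\pm\psi\in N_+$ with $2\delta\le\psi\le\pi/2$. Writing $w=x+iy$, the polynomial

$$q(w)+q(\bar w)=k_1x+k_2(y^2-x^2)$$

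is then positive on $D_\psi$. Put $\vartheta=\psi-\delta$, so that $\delta\le\vartheta<\pi/2$ and $\psi\le2\vartheta$.

The disc $D_\psi$ meets every ray with angle in $[\psi-\omega,\pi/2+\vartheta]$, and $\psi-\omega\le\delta<\pi/4$. The ray of angle $\pi/2$ gives $k_2>0$, so we may normalize $k_2=1$. The ray of angle $\pi/4$ gives $k_1>0$. Positivity at the tangent point $\sin\delta\,(-\sin\vartheta,\cos\vartheta)$ gives $k_1\sin\vartheta<\sin\delta\cos2\vartheta$. Hence

$$\vartheta<\pi/4,\qquad k_1<\cos2\vartheta\le\cos\psi. \tag{A.1}$$

If $\psi\le\pi/3$, then $\sin\psi\le\sqrt3/2<z$, so $(\cos\psi,0)\in D_\psi$. Positivity there gives $k_1>\cos\psi$, contradicting (A.1).

If $\psi>\pi/3$, then (A.1) gives $k_1<1/2$. It also gives $\psi=\vartheta+\delta<5\pi/12$, so $\cos\psi>1/4$. The point

$$(x,y)=\big(\cos\psi+z/2,\ \sin\psi-\sqrt3\,z/2\big)$$

lies in $D_\psi$. Since $\sqrt3/2<z<1$, it has $x>2/3$ and $0<y<1/4$. Positivity there gives $k_1>x-y^2/x>2/3-3/32>1/2$, again a contradiction. ∎

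**Proof of Theorem 3.1.** Put $G=\Sigma_\gamma^{-1/2}\bar\gamma\sim N(g,I)$, $B=\Sigma_\beta^{-1/2}\bar\beta\sim N(b,I)$ and $\Lambda=\Sigma_\gamma^{1/2}\Sigma_\beta^{1/2}$. In these coordinates the norm is Euclidean, and the null is $g^{\mathsf T}\Lambda b=0$.

If $d=1$, suppose without loss of generality that $g=0$. Then $B^2$ has the law of $W$, $T=\min\{|G|,|B|\}$ and $S\ge|B|$. This proves the theorem for $d=1$, so let $d\ge2$.

*Step 1: reduction to a plane.* Choose a unit vector $u$ with $u^{\mathsf T}g=0$ and $\Lambda b\in\mathbb Ru$. If $b\ne0$, take $u=\Lambda b/|\Lambda b|$. Otherwise take any unit vector orthogonal to $g$. Define

$$\xi=u^{\mathsf T}G,\qquad G_0=G-\xi u .$$

Then $\xi\sim N(0,1)$ is independent of $G_0$, and $|G_0|^2\sim\chi^2_{d-1}(|g|^2)$. In particular, $G_0\ne0$ almost surely. Next define

$$v=\frac{\Lambda^{\mathsf T}G_0}{|\Lambda^{\mathsf T}G_0|},\qquad \eta=v^{\mathsf T}B,\qquad B_0=B-\eta v .$$

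Since $G_0\perp u$, we have $G_0^{\mathsf T}\Lambda b=0$, that is, $v^{\mathsf T}b=0$. Given $G$, therefore, $\eta\sim N(0,1)$ is independent of $B_0$, and $|B_0|^2\sim\chi^2_{d-1}(|b|^2)$.

The vector $v$ depends on $G$ only through $G_0$. Hence $(\xi,\eta)$ is a standard normal pair independent of $(G_0,B_0)$. With $a_1=|G_0|^2$ and $a_2=|B_0|^2$,

$$a_1+a_2\sim\chi^2_{2d-2}(\|\theta\|^2),\qquad |G|^2=a_1+\xi^2,\qquad |B|^2=a_2+\eta^2. \tag{A.2}$$

Let $P'$ denote probability given $(G_0,B_0)$. Since $B_0\perp v$, we have $G_0^{\mathsf T}\Lambda B_0=0$. Thus

$$q(x,y)=(G_0+xu)^{\mathsf T}\Lambda(B_0+yv)$$

is a linear combination of $x$, $y$ and $xy$, and Lemma 3.2 applies to it. Let $\Delta$ be the distance from $(\xi,\eta)$ to its zero set, and let $\rho^2=\xi^2+\eta^2$. Each zero of $q$ gives a null point, so $T\le\Delta$.

Given $\rho$, the lemma says that $\Delta$ is stochastically at most $|\xi|$. Consequently, under $P'$,

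$$\Delta^2\le_{\mathrm{st}}\chi^2_1,\qquad \rho^2-\Delta^2\ge_{\mathrm{st}}\chi_1^2. \tag{A.3}$$

*Step 2: the filter.* Let $\Psi(y)=P(\chi^2_1>y)$ for $y\in\mathbb R$. By (2.2) and (A.2),

$$S^2=a_1+a_2+\rho^2-T^2\ge a_1+a_2+\rho^2-\Delta^2 .$$

So (A.3) gives

$$P'(S>z)\ge\Psi(z^2-a_1-a_2). \tag{A.4}$$

*Step 3: the base test.* We claim that

$$P'(T>z)\le\Psi(z^2)\,\Psi(z^2-a_1-a_2). \tag{A.5}$$

If $a_1+a_2\ge z^2$, the second factor is $1$, and (A.5) follows from $T\le\Delta$ and (A.3). If $a_1+a_2<z^2$, use instead $T\le\min\{|G|,|B|\}$. By (A.2),

$$P'(T>z)\le\Psi(z^2-a_1)\,\Psi(z^2-a_2).$$

Polar coordinates give

$$\Psi(y)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{y}{2\cos^2\varphi}\Big)\,d\varphi,\qquad y\ge0,$$

so $\Psi$ is log-convex on $[0,\infty)$. The numbers $z^2-a_1$ and $z^2-a_2$ lie between $z^2-a_1-a_2$ and $z^2$, and the two pairs have the same sum. This proves (A.5).

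Finally, $\Psi(z^2)=p(z)$, and (A.2) gives $\mathrm E\,\Psi(z^2-a_1-a_2)=P(W>z^2)$. Taking expectations in (A.4) and (A.5) proves (3.1). ∎

The next proof uses two properties of the modified Bessel functions $I_\nu$. Statements of this kind are known (Yu, 2011; Baricz and Ponnusamy, 2013), and we include short proofs.

**Lemma A.1.** *The functions $\sqrt x\,I_\nu(x)$ for $\nu\ge1/2$, and $xI_0(x)$, are log-concave on $(0,\infty)$.*

*Proof.* The function $y=\sqrt x\,I_\nu(x)$ solves $y''=ky$, where $k(x)=1+(\nu^2-\tfrac14)/x^2$ is nonincreasing. Hence $y^2(\log y)''=ky^2-(y')^2$ has derivative $k'y^2\le0$. It is negative near $0$, where $(\log y)''=-(\nu+\tfrac12)/x^2+O(1)$. It is therefore negative everywhere.

For the second function, use $I_0'=I_1$ and $(xI_1)'=xI_0$. These give

$$J(x):=x^2I_0^2\,\big(\log (xI_0)\big)''=x^2(I_0^2-I_1^2)-xI_0I_1-I_0^2,$$

$$xJ'=x^2(I_0^2-I_1^2)-2xI_0I_1,\qquad (xJ')'=-2xI_1^2 .$$

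Since $xJ'$ vanishes at $0$, we get $J'\le0$, and so $J\le J(0)=-1$. ∎

**Proof of Theorem 4.1.** Let $d\ge2$. Under the null, $R_+$ and $R_-$ are independent. Each is the length of a $d$-dimensional normal vector with identity covariance and a mean of length $\lambda=\|\theta\|/\sqrt2$. Their common density is proportional to

$$r^{d/2}e^{-r^2/2}I_{d/2-1}(\lambda r)\quad(\lambda>0),\qquad r^{d-1}e^{-r^2/2}\quad(\lambda=0).$$

Write it as $r^\kappa e^{-r^2/2}h(r)$. For $\lambda>0$, the function $h$ is log-concave by Lemma A.1. For $\lambda=0$ it is proportional to a positive power of $r$, so it is again log-concave.

By (4.1), the density of $T$ given $S=s$ is proportional to

$$(s^2-t^2)^\kappa e^{-t^2/2}\cdot h\Big(\frac{s+t}{\sqrt2}\Big)h\Big(\frac{s-t}{\sqrt2}\Big),\qquad0<t<s .$$

The product of the two $h$ factors is even and log-concave in $t$, so it is nonincreasing on $(0,s)$. Reweighting a density by a nonincreasing function makes it stochastically smaller, which proves the first inequality in part i. The second follows in the same way, since $(s^2-t^2)^\kappa\mathbf 1_{[t<s]}$ is nonincreasing and nonconstant on $(0,\infty)$.

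For part ii, let $\lambda\to\infty$ and use $I_\nu(x)\sim e^x/\sqrt{2\pi x}$. The product of the two $h$ factors, divided by its value at $t=0$, is at most $1$ and tends to $1$ for every $t<s$. Dominated convergence gives the claim.

For part iii, let $\mu=\|\theta\|>0$ and let $\phi$ be the standard normal density. The conditional density of $T$ on $(0,s)$ is $2\phi(t)(\cosh\mu s+\cosh\mu t)/C(s)$, where

$$C(s)=(1-p(s))\cosh\mu s+\int_0^s2\phi(t)\cosh\mu t\,dt=\cosh\mu s+e^{\mu^2/2}+o(1)$$

as $s\to\infty$. For large $s$, the conditional density at $0$ is therefore below $2\phi(0)$. Hence $P_\theta(T>t\mid S=s)>p(t)$ for small $t>0$. ∎

The lower bounds use a standard mixture argument.

**Lemma A.2.** *Let $P_0$ be a configuration in which all hypotheses are true. For $j=1,\dots,N$, let $P_j$ be obtained from it by moving only $\theta_j$, by a distance $\mu$. Suppose that $N\to\infty$ and $\limsup\mu^2/\log N<2$. Then every procedure with FWER at most $\alpha$ under $P_0$ satisfies $\min_jP_j(H_j\text{ rejected})\le\alpha+o(1)$.*

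*Proof.* Under $P_0$, the likelihood ratios are $L_j=\exp(\mu Z_j-\mu^2/2)$ with independent standard normal $Z_j$. For independent centered variables and $1<k\le2$, von Bahr and Esseen (1965) proved that $\mathrm E|\sum_jY_j|^k\le2\sum_j\mathrm E|Y_j|^k$. Since $\mathrm E|L_j-1|^k\le2e^{k(k-1)\mu^2/2}$,

$$\mathrm E_0\Big|\frac1N\sum_jL_j-1\Big|^k\le4\Big(\frac{e^{k\mu^2/2}}N\Big)^{k-1}.$$

This tends to zero for $k$ close to $1$. Hence the total variation distance between $N^{-1}\sum_jP_j$ and $P_0$ tends to zero. Under this mixture, the probability of any rejection is at most $\alpha+o(1)$. ∎

**Proof of Theorem 5.1.** In Case (00), $S_i^2\le\|\bar\theta_i\|^2\sim\chi^2_{2d_i}$. For $0<u<1/2$ we have $P(\chi^2_{2d}>y)\le(1-2u)^{-d}e^{-uy}$. Therefore, for fixed $c>0$ and $z^2=c\log m$, uniformly over $\mathcal P_m$,

$$\mathrm EF(z)\le m^{a+o(1)}+m^{1-c/2+o(1)},\qquad p(z)\le m^{-c/2}. \tag{A.6}$$

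Also $\mathrm E\|\bar\theta_i-\theta_i\|^2=2d_i=o(\log m)$. By the Lipschitz property,

$$T_i=T(\theta_i)+o_P(\sqrt{\log m}),\qquad S_i=S(\theta_i)+o_P(\sqrt{\log m}), \tag{A.7}$$

with probability bounds that do not depend on $i$ or on the configuration.

For part i, choose $r^*<c<r$. By (A.6), $\mathrm E[p(z)F(z)]\to0$, so $\hat z\le z$ with probability tending to one. By (A.7), $T_i>z$ with probability tending to one whenever $T(\theta_i)^2\ge r\log m$. Since $S_i\ge T_i$, such an $H_i$ is then rejected.

For parts ii and iii, use for each hypothesis the coordinates from the proof of Theorem 3.1. The null is $x^{\mathsf T}Qx=0$, where

$$Q=\frac1{\|\Lambda\|_{\mathrm{op}}}\begin{pmatrix}0&\Lambda\\\Lambda^{\mathsf T}&0\end{pmatrix}$$

has eigenvalues in $[-1,1]$. Let $u,v$ be leading left and right unit singular vectors of $\Lambda$. Then $w=(u,v)/\sqrt2$ satisfies $Qw=w$. Every null unit vector $e$ obeys

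$$0=e^{\mathsf T}Qe\ge2(e^{\mathsf T}w)^2-1,$$

so $S(w)^2\le1/2$. By (2.2), the point $\theta^*=(\tau u,\tau v)$ has $T(\theta^*)=\tau$. Take $\tau^2=r\log m$.

If $r<1$, apply Lemma A.2 with all hypotheses in Case (00), moving one of them to $\theta^*$. Here $N=m$ and $\mu^2=2r\log m$.

If $r<2a$, put $s_m$ hypotheses at the null points $(\tau u,0)$ and the others at $0$. Move one of the former to $\theta^*$. Here $N=s_m$ and $\mu^2=r\log m$. All these configurations lie in $\mathcal P_m$, which proves part ii.

Part iii follows from (A.7) at $\theta^*$, because the squared Bonferroni threshold is $(2+o(1))\log m$. ∎

**Proof of Theorem 5.2.** For part i, (2.2) gives $S(\theta^{(m)})^2/\log m\to\ell-r\ge\ell/2$. Fix a small $\epsilon>0$ and put $z^2=(\ell-r-\epsilon)\log m$. By (A.7), with probability tending to one, $S_i>z$ and $T_i^2>(r-\epsilon)\log m$. On this event,

$$p^*(S_i,T_i)/w_i\le m^{-(r-\epsilon)/2}\,h_m\,F(z).$$

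By (A.6), the expectation of the right-hand side is at most

$$m^{a-(r-\epsilon)/2+o(1)}+m^{1-\ell/2+\epsilon+o(1)}.$$

This tends to zero for small $\epsilon$, so $H_i$ is rejected with probability tending to one.

For part ii with $\ell<2$, apply Lemma A.2 with all hypotheses in Case (00), $N=m$ and $\mu=\|\theta^{(m)}\|$. If $r<2a$, put $s_m$ hypotheses at a null point nearest to $\theta^{(m)}$ and the others at $0$. Then apply the lemma with $N=s_m$ and $\mu=T(\theta^{(m)})$. ∎
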